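# The Largest Gain of Weighted over Ordinary Least-Squares in Identifying Markov Parameters from Multiple Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov parameters are commonly estimated by least-squares, and He, Rojas and Hjalmarsson (2024) proposed to improve this step by weighting. We determine how large the improvement can be. The setting is theirs: $N$ trajectories of length $T$, started at rest, with white Gaussian inputs and innovations. With $n_u$ inputs and $N$ at least of order $n_uT\log T$, the ratio of the mean-square errors of ordinary and optimally weighted least-squares is, with high probability, close to an explicit function of the noise model, which we call the gain. Its supremum over all systems is exactly $T\sum_{j\le T}j^{-2}$. Our main result gives its supremum, up to absolute constants, over systems of order at most $n$ and spectral radius at most $r$, for all $T$, $n$ and $r\ge1/2$. There is a sharp transition at the order $n_\star=T(1-r)/(1+r)$. For fixed $r\in[1/2,1)$, the largest gain grows as $\log T$ when $n/n_\star$ is a constant below one, as $T^{2/3}\log T$ at $n_\star$, and as $T$ when $n/n_\star$ is a constant above one. For $r=1$ and $n\le\sqrt T$, it is of order $n^2\log(eT/n^2)$. The upper bounds also cover weighting matrices estimated from the residuals.

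**Keywords:** Non-asymptotic identification, Markov parameters, weighted least-squares, relative efficiency.

## 1 Introduction

Finite-sample analysis is now a standard way to assess methods for identifying state-space models. For partially observed systems, many methods begin with a least-squares estimate of the first $T$ Markov parameters. A realization or a controller is then computed from this estimate and inherits its error.

Ordinary least-squares (OLS) has been analyzed for a single trajectory of a stable system (Oymak and Ozay, 2019), and for many trajectories started at rest, where stability is not needed (Zheng and Li, 2021). When the state is measured, OLS is rate-optimal with many trajectories (Tu et al., 2024), and bounds matching its asymptotic variance are available (Zhou and Tu, 2026). When the state is hidden, the regression noise is correlated, and He et al. (2024) therefore turned to weighted least-squares (WLS). Their squared error bound for WLS is smaller than the one for OLS by the factor $2(2T+1)/(3T)$. This factor compares two upper bounds and is the same for every system.

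This leaves open how much weighting can actually gain, and for which systems. Classical efficiency bounds (Bloomfield and Watson, 1975) depend on the eigenvalue spread of the noise covariance. They give no finite answer here, since that spread is unbounded even among first-order systems.

We answer the question for the mean-square error in Frobenius norm, with white Gaussian inputs and at least of order $n_uT\log T$ trajectories. The gain turns out to depend on how close to the end of the horizon the noise model places its energy. We determine how close this can be for a given order $n$ and spectral radius $r\ge1/2$. The result is a pair of matching upper and lower bounds on the largest gain (Theorem 4).

The closest earlier results are in approximation theory. For a sum $f$ of $n$ non-decaying exponentials, work of Halász, Kós and Denisov gives $|f(0)|\le\frac{\pi n}{2}\|f\|_{L_2[0,1]}$; see Erdélyi (2016). This is the continuous-time counterpart of our factor $n^2$ at $r=1$. The quantity $n(1+r)/(1-r)$ is the asymptotically sharp constant in the $H^2$ Bernstein inequality for rational functions (Zarouf, 2010), which concerns the infinite horizon. Neither result describes the finite-horizon transition at $n_\star$. To our knowledge, the matching bounds through this transition, for arbitrary complex poles, and the resulting formula for the gain are new.

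Section 2 defines the gain. Section 3 relates it to finite-sample errors and states the main theorem, which is proved in Section 4. Section 5 gives examples and Section 6 concludes.

*Notation:* For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. We write $\ell_T=\sum_{j=1}^T1/j$, $\ell_0=0$, and $(x)_+=\max\{x,0\}$. For $|\lambda|<1$, the Poisson kernel is $P_\lambda(\omega)=(1-|\lambda|^2)/|e^{i\omega}-\lambda|^2$.

## 2 Problem Statement

We study the innovations model
$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t,\qquad x_0=0,\tag{1}$$
with $n_x$ states, $n_u$ inputs and $n_y$ outputs. All $u_t\sim\mathcal N(0,\sigma_u^2I)$ and $e_t\sim\mathcal N(0,\sigma_e^2I)$ are independent. The Markov parameters are $G_0=D$, $G_k=CA^{k-1}B$ for the input, and $H_0=I$, $H_k=CA^{k-1}K$ for the noise. The target is $G=[G_0\ \cdots\ G_{T-1}]$.

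The data are $N$ independent rollouts over $0\le t<T$. Let $Y$, $\mathcal E$ and $U$ have the columns $y_t^{(i)}$, $e_t^{(i)}$ and
$$\phi_t^{(i)}=\operatorname{col}\big(u_t^{(i)},\dots,u_0^{(i)},0,\dots,0\big)\in\mathbb R^{n_uT}.$$
For a sequence of $T$ blocks, put $(H*X)_t=\sum_{k\le t}H_kX_{t-k}$. On data matrices this operation acts rollout by rollout. It is invertible because $H_0=I$, and
$$Y=GU+H*\mathcal E,\qquad H*(XU)=(H*X)U.\tag{2}$$

The OLS estimate minimizes $\|Y-XU\|_F$. The optimally weighted estimate minimizes $\|H^{-1}*(Y-XU)\|_F$, which for SISO systems is the estimator of He et al. (2024). We measure an estimator by
$$\mathcal R(\hat G)=\mathbb E\big[\|\hat G-G\|_F^2\mid U\big],$$
and write $\mathcal R_{\rm ols}$ and $\mathcal R_{\rm wls}$ for these two.

An estimator is *equivariant* if replacing $Y$ by $Y+XU$ replaces $\hat G$ by $\hat G+X$, for every $X$. WLS is equivariant whenever its weighting matrix depends on the data only through $U$ and the OLS residuals. This includes both estimated weightings of He et al. (2024), since their regression for the noise model projects out all inputs of the rollout.

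For $0\le k<T$, let
$$a_k=\sum_{j=1}^T\frac{\min\{j,T-k\}}{j^2},\qquad b_k=\sum_{j=k+1}^T\frac1j,$$
and define the *gain*
$$\gamma(H)=\frac{\sum_{k<T}a_k\|H_k\|_F^2}{\sum_{k<T}b_k\|H_k\|_F^2}.\tag{3}$$
The weights satisfy $a_0=b_0=\ell_T$, $a_k\le\ell_T$, and
$$j/T\le b_{T-j}\le\ell_j\le a_{T-j}\le2+\log j,\qquad1\le j\le T.\tag{4}$$
Our goal is to find
$$\Gamma(T,n,r)=\sup\{\gamma(H):\ n_x\le n,\ \rho(A)\le r\},$$
where $\rho(A)$ is the spectral radius and $n_y$ is arbitrary.

## 3 Comparing the Estimators

Fix $\varepsilon,\delta\in(0,1)$ and assume
$$N\ge18\,\varepsilon^{-2}\ell_T\big(n_uT+2\log(2/\delta)\big).\tag{5}$$
The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, with probability at least $1-\delta$,
$$\Big\|\frac1{N\sigma_u^2}\sum_{i=1}^N\phi_{T-1}^{(i)}\phi_{T-1}^{(i)\top}-I\Big\|\le\frac{\varepsilon}{\sqrt{\ell_T}}.\tag{6}$$
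This event does not involve the system. Put $c_N=n_u\sigma_e^2/(N\sigma_u^2)$, $M=UU^\top$ and $\bar M=\mathbb EM=N\sigma_u^2\Lambda$, where $\Lambda=\operatorname{diag}(T,\dots,1)\otimes I_{n_u}$.

### 3.1 Ordinary Least-Squares

**Lemma 1.** *On the event (6), $(1-\varepsilon)\bar M\preceq M\preceq(1+\varepsilon)\bar M$, and every system satisfies*
$$\frac{1-\varepsilon}{(1+\varepsilon)^2}\le\frac{\mathcal R_{\rm ols}}{c_N\sum_ka_k\|H_k\|_F^2}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$

**Proof.** Write $\Delta=M-\bar M=\sum_t\Delta_t$, where $\Delta_t$ is $\sum_i\phi_t^{(i)}\phi_t^{(i)\top}$ minus its mean. The nonzero part of $\Delta_t$ is a principal submatrix of $\Delta_{T-1}$, so $\|\Delta_t\|\le N\sigma_u^2\varepsilon/\sqrt{\ell_T}$. Since $\Delta_t$ is supported on the blocks $k\le t$, summing over $t$ gives the first claim.

By Cauchy–Schwarz, every vector $w$ satisfies
$$\|\Lambda^{-1}\Delta w\|^2\le\sum_k\frac1{T-k}\sum_{t\ge k}\|(\Delta_tw)_k\|^2\le\sum_t\frac{\|\Delta_tw\|^2}{T-t}.$$
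Thus $\|\Delta\bar M^{-1}\|\le\varepsilon$. The matrix
$$X=(H*\mathcal E)U^\top\bar M^{-1}=(\hat G_{\rm ols}-G)(I+\Delta\bar M^{-1})$$
therefore has Frobenius norm within a factor $1\pm\varepsilon$ of that of the OLS error.

Now $\mathbb E[\|X\|_F^2\mid U]$ is the sum over $i$ of one positive semidefinite quadratic form evaluated at $\phi_{T-1}^{(i)}$. By (6), it is within a factor $1\pm\varepsilon$ of $\mathbb E\|X\|_F^2$. Independence of the inputs gives, for block $k$,
$$\mathbb E\|X_k\|_F^2=\frac{c_N}{(T-k)^2}\sum_{t=k}^{T-1}\sum_{m\le t}\|H_m\|_F^2.$$
These terms sum to $c_N\sum_ma_m\|H_m\|_F^2$. ∎

### 3.2 Weighted Least-Squares

The error formula below is due to He et al. (2024) in the SISO case. The optimality argument is the classical one for location models (Lehmann and Casella, 1998, Chapter 3).

**Lemma 2.** *On the event (6), every system satisfies*
$$\frac1{1+\varepsilon}\le\frac{\mathcal R_{\rm wls}}{c_N\sum_kb_k\|H_k\|_F^2}\le\frac1{1-\varepsilon},$$
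*and $\mathcal R(\hat G)\ge\mathcal R_{\rm wls}$ for every equivariant estimator $\hat G$.*

**Proof.** By (2), substituting $X=G+H*X'$ turns the WLS criterion into $\|\mathcal E-X'U\|_F$. The WLS error is therefore $H*Z$, where $Z=\mathcal EU^\top M^{-1}$.

Given $U$, the rows of $Z$ are independent with law $\mathcal N(0,\sigma_e^2M^{-1})$. So $\mathcal R_{\rm wls}$ is a linear, monotone function of $M^{-1}$. Its value at $\bar M^{-1}$ is
$$c_N\sum_{k+j<T}\frac{\|H_k\|_F^2}{T-j}=c_N\sum_kb_k\|H_k\|_F^2,$$
and Lemma 1 gives the two bounds.

Let $\mathcal E^\perp=\mathcal E-ZU$. By (2), an equivariant estimator has error $H*Z+\hat G(H*\mathcal E^\perp)$. Given $U$, the first term has mean zero and is independent of the second. This proves the last claim. ∎

### 3.3 The Largest Gain

**Theorem 3.** *Under (5), with probability at least $1-\delta$, all systems with $n_u$ inputs satisfy*
$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\gamma(H)\le\frac{\mathcal R_{\rm ols}}{\mathcal R_{\rm wls}}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\gamma(H).$$
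*The upper bound also holds with any equivariant estimator in place of WLS. Over all systems,*
$$\sup\gamma(H)=T\sum_{j=1}^Tj^{-2}<\frac{\pi^2}6T.$$

**Proof.** The first two claims follow from Lemmas 1 and 2. For the third, $a_{T-j}\le j\sum_{m\le T}m^{-2}$ and $b_{T-j}\ge j/T$, with equality in both at $j=1$. The first-order systems $H_k=r^k$ approach this ratio as $r\to\infty$. ∎

We now restrict the order and the spectral radius. Define
$$n_\star=T\,\frac{1-r}{1+r},$$
which is negative for $r>1$, and
$$\Theta=\begin{cases}1/\log(n_\star/n),&n\le n_\star-n^{1/3},\\[2pt] n^{2/3},&|n-n_\star|<n^{1/3},\\[2pt](n-n_\star)^2,&n\ge n_\star+n^{1/3},\ r\le1,\\[2pt] n(n-n_\star),&r>1.\end{cases}\tag{7}$$
We call the first case *subcritical*.

**Theorem 4.** *Let $T,n\ge1$ be integers, let $r\ge1/2$, and put $\theta=\min\{\Theta,T\}$. Then, with absolute constants,*
$$\Gamma(T,n,r)\asymp\theta\log\frac{eT}{\theta}.\tag{8}$$
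*The lower bound holds already for SISO systems. It also holds for two-output systems whose predictor matrix $A-KC$ is stable.*

**Remark 1.** Theorems 3 and 4 limit what any choice of weights based on the residuals can achieve. They do not limit estimators that exploit a low order of $G$ itself, such as low-rank approximation (Lee, 2022), because these are not equivariant. Condition (5) exceeds the sample size required by He et al. (2024) by a factor of order $\log T$.

**Remark 2.** The upper bounds extend to the model of Zheng and Li (2021), which has separate process and measurement noise. Stack the two noises and absorb their variances into rectangular matrices $H_k$. Lemma 1, the inequality $\mathcal R(\hat G)\ge\mathbb E[\|H*Z\|_F^2\mid U]$, the evaluation of its right side, and Section 4.1 do not use invertibility of $H$.

## 4 Bounding the Gain

Each scalar entry $(h_k)$ of $(H_k)$ has a generating function
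$$\sum_{k\ge0}h_kz^k=\frac{R(z)}{Q(z)},\qquad Q(z)=\prod_{j=1}^n(1-\lambda_jz),\quad\deg R\le n,\tag{9}$$
with real polynomials $R,Q$ and $|\lambda_j|\le r$. The ratio (3) is at most the largest of the ratios for the individual entries. It therefore suffices to study scalar sequences (9) that do not vanish identically on $0\le k<T$.

For such a sequence, let $J$ be the random variable with $\mathbb P(J=T-k)$ proportional to $h_k^2$ for $0\le k<T$. Then
$$\gamma(h)=\frac{\mathbb Ea_{T-J}}{\mathbb Eb_{T-J}}.$$
The number $d=\mathbb EJ\in[1,T]$ is the mean distance of the energy from the end of the horizon.

For $r<1$, put $\kappa=(1+r)/(1-r)\ge3$. Then $T=\kappa n_\star$ and
$$P_r(\omega)=\frac{\kappa}{1+(\kappa^2-1)\sin^2(\omega/2)}.\tag{10}$$
Finally, put $\bar\theta=\max\{\theta,1\}$. If $\theta<1$, then $1/\theta=\log(n_\star/n)\le\log T$. Hence $\log(eT/\bar\theta)\asymp\log(eT/\theta)$ in all cases.

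### 4.1 Upper Bound

The all-pass filter with poles $\lambda_j$ has group delay $\sum_jP_{\lambda_j}$. If this delay stays below $T$, the energy cannot gather at the end of the horizon. The next lemma allows us to move the poles and to correct the delay where it is too large, at an explicit cost. Correcting a phase by a conjugate function is a classical device (Helson and Szegő, 1960).

**Lemma 5.** *Let $h$ satisfy (9). Let $Q_1(z)=\prod_{j=1}^n(1-\lambda_j'z)$ be a real polynomial with all $|\lambda_j'|<1$. Let $V$ be analytic near the closed unit disk with $V(0)$ real, and let $F=c\,e^{-V}Q/Q_1$ with $c>0$. Suppose that, for all $z=e^{i\omega}$,*
$$|F(z)|\le1,\qquad T-\sum_jP_{\lambda_j'}(\omega)+2\operatorname{Re}\big(zV'(z)\big)\ge\mu>0.$$
*Then*
$$d^{-1/2}\le\mu^{-1/2}+\sqrt{2\log(1/F(0))}.\tag{11}$$

**Proof.** For a function $f$ on the unit circle, let $f_x$, $x\in\mathbb Z$, be its Fourier coefficients, and let $\|f\|^2=\sum_x|f_x|^2$. Let $\Pi_+$ be the projection onto $x\ge0$, and set
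$$\|f\|_{\mathcal D}^2=\sum_{x\ge0}(x+1)|f_x|^2=\sum_{m\ge0}\|\Pi_+(z^{-m}f)\|^2.$$
With $p(z)=\sum_{x=0}^{T-1}h_{T-1-x}z^x$, we have $d=\|p\|_{\mathcal D}^2/\|p\|^2$. Let $p_1=\Pi_+(\bar Fp)$. We bound $p_1$ and $p-p_1$ separately.

*Representation of $p_1$.* Write $R^*(z)=z^nR(1/z)$, and likewise for $Q$ and $Q_1$. Expanding at infinity gives $z^{T-1}R^*/Q^*=p+O(1/z)$. Hence $pQ^*=z^{T-1}R^*-S$ for a polynomial $S$ of degree less than $n$. On the circle, $\bar F=ce^{-\bar V}Q^*/Q_1^*$, and $e^{-\bar V}S/Q_1^*$ has only negative frequencies. Therefore $p_1=\Pi_+f$, where
$$f=e^{i\psi}g,\qquad e^{i\psi}=z^{T-1}e^{V-\bar V}\frac{Q_1}{Q_1^*},\qquad g=ce^{-V}\frac{R^*}{Q_1}.$$
The function $g$ is analytic near the closed disk. Since $Q_1^*/Q_1$ is the Blaschke product with zeros $\lambda_j'$, the phase $\psi$ is real and
$$\psi'(\omega)=T-1-\sum_jP_{\lambda_j'}(\omega)+2\operatorname{Re}(zV')\ge\mu-1.$$

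*Bound on $p_1$.* Parseval's identity applied to $-i\bar f\,df/d\omega$ gives
$$\sum_{x\in\mathbb Z}(x+1)|f_x|^2=\sum_{x\ge0}x|g_x|^2+\int_0^{2\pi}(\psi'+1)|g|^2\frac{d\omega}{2\pi}\ge\mu\|f\|^2.\tag{12}$$
The terms with $x<0$ on the left are nonpositive, so $\mu\|p_1\|^2\le\|p_1\|_{\mathcal D}^2$. Also, $\Pi_+(z^{-m}p_1)=\Pi_+\big(\bar F\,\Pi_+(z^{-m}p)\big)$ and $|F|\le1$, so $\|p_1\|_{\mathcal D}\le\|p\|_{\mathcal D}$. Thus $\|p_1\|\le\mu^{-1/2}\|p\|_{\mathcal D}$.

*Bound on $p-p_1$.* For $x\ge0$, we have $(p-p_1)_x=\sum_{m\ge0}\overline{(1-F)_m}\,p_{x+m}$. Applying Cauchy–Schwarz and summing over $x$ gives $\|p-p_1\|\le\|1-F\|\,\|p\|_{\mathcal D}$. Moreover,
$$\|1-F\|^2\le2-2F(0)\le2\log(1/F(0)).$$
The triangle inequality now gives (11). ∎

**Lemma 6.** *Let $h$ satisfy (9), with $r\ge1/2$.*

*(a) In all cases, $T/d\le12n^2+4T\sum_j\log\max\{1,|\lambda_j|\}$.*

*(b) If $n<n_\star$, then $T/d\le n_\star/(n_\star-n)$ and*
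$$\sum_{k\ge0}kh_k^2\le n\kappa\sum_{k\ge0}h_k^2.\tag{13}$$

*(c) If $r<1$ and $s:=\max\{n-n_\star,n^{1/3}\}\le n/7$, then $T/d\le65s^2n_\star/n$.*

*Consequently, $T/d\lesssim\bar\theta$.*

**Proof.** (a) If $T\le2n$, use $d\ge1$. Otherwise let $r_1=(T-2n)/(T+2n)$. Give $\lambda_j'$ the argument of $\lambda_j$ and the modulus $\min\{|\lambda_j|,1/|\lambda_j|,r_1\}$. Take
$$V=0,\qquad c=\prod_j\frac{1+|\lambda_j'|}{1+|\lambda_j|}.$$
For $a\ge0$,
$$\frac{|1-ae^{i\omega}|^2}{(1+a)^2}=1-\frac{4a}{(1+a)^2}\cos^2\frac\omega2.$$
The function $a/(1+a)^2$ increases on $[0,1]$ and is invariant under $a\mapsto1/a$. It follows that $|F|\le1$ on the circle.

Since $P_{\lambda_j'}\le T/(2n)$, we may take $\mu=T/2$. For each of the three possible values of $|\lambda_j'|$,
$$\frac{1+|\lambda_j|}{1+|\lambda_j'|}\le\max\{1,|\lambda_j|\}\Big(1+\frac{2n}T\Big).$$
By (11), $1/d\le2/\mu+4\log(1/c)$, which gives (a).

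(b) Take $Q_1=Q$, $V=0$, $c=1$ and $\mu=T-n\kappa$. Then (11) gives the first claim. In this case $f_x=h_{T-1-x}$ for $x<T$ and $f_x=0$ otherwise, so (12) is (13).

(c) We lower the delay near the peak of $P_r$ with a narrower Poisson kernel. Let $\beta=7s/n\le1$. Choose $r'\in[r,1)$ so that $\kappa'=(1+r')/(1-r')$ satisfies $\kappa'^2-1=(\kappa^2-1)/\beta$, and set
$$V_0(z)=\alpha\frac{1+r'z}{1-r'z},\qquad\alpha=\frac{2s\kappa}{\kappa'^2-1}\le\frac{63s^2}{4n\kappa}.$$
The last inequality uses $\kappa\ge3$.

Write $\xi=(\kappa'^2-1)\sin^2(\omega/2)$ and $\eta=\xi/(1+\xi)$. On the circle, $\operatorname{Re}V_0=\alpha P_{r'}$ and $zV_0'=r'\partial_{r'}V_0$. Differentiating (10) and using $\kappa'\ge3$, we get
$$2\operatorname{Re}(zV_0')=2s\kappa\,\frac{1-\frac{\kappa'^2+1}{\kappa'^2-1}\xi}{(1+\xi)^2}\ge2s\kappa(1-\eta)\Big(1-\frac94\eta\Big)\ge\kappa(2s-7s\eta).$$
Also, $nP_r=n\kappa/(1+\beta\xi)\le\kappa(n-7s\eta)$. Therefore
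$$T-nP_r+2\operatorname{Re}(zV_0')\ge\kappa(n_\star-n+2s)\ge\kappa s.\tag{14}$$

To handle arbitrary poles, note that $\lambda\mapsto P_\lambda(\omega)$ is harmonic. The Poisson formula on the disk $|\lambda|\le r$ gives a probability measure $\nu$ with
$$\sum_jP_{\lambda_j}(\omega)=n\int P_r(\omega-\varphi)\,d\nu(\varphi).$$
Take $V(z)=\int V_0(ze^{-i\varphi})\,d\nu(\varphi)$, $Q_1=Q$ and $c=1$. Then $|F|\le1$ and $F(0)=e^{-\alpha}$, and averaging (14) permits $\mu=\kappa s$. Since $s^3\ge n$, (11) yields
$$\frac1d\le\frac2{\kappa s}+4\alpha\le\frac{65s^2}{n\kappa}.$$

For the final claim, recall that $T/d\le T$ always, and distinguish the following cases.

- In the subcritical case, (b) gives $T/d\le1+n/(n_\star-n)\le1+\Theta$.
- In the second and third cases of (7), $\Theta=s^2$ and $n_\star\le2n$. Use (c) if $s\le n/7$, which forces $r<1$, and (a) otherwise.
- If $1<r\le3$, use (a) and $T\log r\le4|n_\star|$.
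- If $r>3$, then $\theta\ge T/2$. ∎

**Proof of the upper bound in Theorem 4.** By (4) and Jensen's inequality, $\gamma(h)\le T(2+\log d)/d$. This expression decreases in $d\ge1$, so Lemma 6 gives $\gamma(h)\lesssim\bar\theta\log(eT/\bar\theta)$. This settles the case $\theta\ge1$.

Now suppose $n<n_\star$. For $k<T$ we have $b_k\ge\log\frac{T+1}{k+1}$, and this logarithm is nonpositive for $k\ge T$. Jensen's inequality and (13) give
$$\sum_{k<T}b_kh_k^2\ge\sum_{k\ge0}h_k^2\log\frac{T+1}{k+1}\ge\log\frac{T+1}{n\kappa+1}\sum_{k\ge0}h_k^2.$$
Hence
$$\Gamma(T,n,r)\le\ell_T\Big/\log\frac{T+1}{n\kappa+1}\qquad(n<n_\star).\tag{15}$$
If $\theta<1$, then $n_\star>en$, so $\frac{T+1}{n\kappa+1}\ge\frac{3n_\star}{4n}\ge\sqrt{n_\star/n}$. Thus $\Gamma\le2\theta\ell_T$, as required. ∎

### 4.2 Lower Bound

Call $h$ *admissible* if $h_k=q(k)r^k$ for a real polynomial $q$ of degree less than $n$. Such a sequence satisfies (9). We first show that its gain can be approached or exceeded in both classes named in Theorem 4.

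Let $A$ be the $n\times n$ Jordan block with eigenvalue $r$, and let $C_1=[1\ 0\ \cdots\ 0]$. There is a vector $K_1$ with $C_1A^{k-1}K_1=h_k$ for $k\ge1$. By observability, there is also a vector $K_0$ for which $A-K_0C_1$ is stable. Consider
$$C=C_1,\ K=\zeta K_1,\qquad\text{or}\qquad C=\begin{bmatrix}C_1\\0\end{bmatrix},\ K=\begin{bmatrix}K_0&\zeta K_1\end{bmatrix}.$$
In the second system, $A-KC=A-K_0C_1$ is stable. As $\zeta\to\infty$, both gains tend to $\gamma(0,h_1,\dots,h_{T-1})$. This is at least $\gamma(h)$, because $a_0=b_0$ and $a_k\ge b_k$. (If $h_1=\dots=h_{T-1}=0$, then $\gamma(h)=1$ and there is nothing to prove.) It remains to find admissible sequences with large gain.

Let $T'$ be an integer and $1\le\tau\le T'\le T$. We say that $h$ has a *$(T',\tau)$-bump* if
$$|h_{T'-1-x}|\le\min\{1,\tau^2/x^2\}\quad(0\le x<T'),\qquad\sum_{k<T'}h_k^2\ge10^{-5}\tau.$$

**Lemma 7.** *If an admissible $h$ has a $(T',\tau)$-bump, then*
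$$\mathbb Eb_{T-J}\le\log(T/T')+O(\tau/T').\tag{16}$$
*If in addition*
$$\log(T/T')+\tau/T'\lesssim1/\theta,\tag{17}$$
*then $\gamma(h)\gtrsim\theta\log(eT/\theta)$.*

**Proof.** For $k<T'$, we have $h_k^2\le\min\{1,(2\tau/(T'-k))^4\}$. Hence
$$\sum_{k<T'}(T'-k)h_k^2\lesssim\tau^2,\qquad\sum_{k<T'}(T'-k)^2h_k^2\lesssim\tau^3.\tag{18}$$
Now $b_k\le\log(T/T')+(\ell_{T'}-\ell_k)_+$. For $T'/2\le k<T'$, the last term is at most $2(T'-k)/T'$. For $k<T'/2$, use $h_k^2\le(4\tau/T')^4$ and $\sum_{k<T'}(\ell_{T'}-\ell_k)=T'$. Together these give $\sum_k(\ell_{T'}-\ell_k)_+h_k^2\lesssim\tau^2/T'$. Dividing by the energy proves (16).

By (18), $\mathbb EJ^2\lesssim(T-T'+\tau)^2$. The number $T-T'+\tau$ is at most $T$, and also at most $T$ times the left side of (17). So $\mathbb EJ^2\lesssim(T/\bar\theta)^2$, while $\mathbb EJ\gtrsim T/\bar\theta$ by Lemma 6. The Paley–Zygmund inequality gives
$$\mathbb P(J\ge\mathbb EJ/2)\ge\frac{(\mathbb EJ)^2}{4\,\mathbb EJ^2}\gtrsim1.$$
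By (4), $\mathbb Ea_{T-J}\gtrsim\log(eT/\bar\theta)$. Combining this with (16) and (17) completes the proof. ∎

We localize sequences with a Jackson-type kernel. For an integer $m\ge1$ and $\tau>0$, define
$$\chi_{m,\tau}(x)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^4,\qquad x=m^2\tau\sin^2\varphi.$$
This is a polynomial in $x$ of degree $2m-2$, and
$$\begin{aligned}\chi_{m,\tau}(x)&\ge(2/\pi)^4,&&0\le x\le\tau,\\|\chi_{m,\tau}(x)|&\le\min\{1,\tau^2/x^2\},&&0\le x\le m^2\tau,\\|\chi_{m,\tau}(x)|&\le(\tau^2/x^2)\,e^{3x/(m\tau)},&&x\ge m^2\tau.\end{aligned}\tag{19}$$
The first line holds because $m\varphi\le\pi/2$ there. The second follows from $|\sin m\varphi|\le\min\{1,m|\sin\varphi|\}$. For the third, put $v=x/(m^2\tau)\ge1$ and use $|\sin m\varphi|\le(2\sqrt v)^m$ and $2\log(4v)\le3v$.

When $r<1$, part of the order must be spent on offsetting the decay of $r^k$. The next lemma shows that about $T'/\kappa$ states suffice for this. The remaining states sharpen the bump.

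**Lemma 8.** *Let $1/2\le r<1$, and let $T'\le T$ be an integer with $n':=T'/\kappa\ge1$. If $s\ge n'^{1/3}$ and $n\ge n'+11s$, then some admissible sequence has a $(T',\lceil T'/s^2\rceil)$-bump.*

**Proof.** Put $w=\lceil\kappa n'^{1/3}\rceil$, $L=T'+w-2$ and $n_1=\lceil n'+9s\rceil$. Then
$$L\Big(1+\frac{4\kappa^2}{w^2}\Big)\le\kappa\big(n'+n'^{1/3}\big)\big(1+4n'^{-2/3}\big)\le\kappa n_1.\tag{20}$$
We claim that some $f_k=q(k)r^k$ with $\deg q<n_1$ satisfies
$$|f_k|\le1\quad(0\le k\le L),\qquad\frac1w\sum_{k=T'-1}^Lf_k\ge\frac14.\tag{21}$$

The orthogonal complement of these sequences in $\mathbb R^{L+1}$ consists of the coefficient vectors of polynomials $\Psi$ of degree at most $L$ that are divisible by $(z-r)^{n_1}$. Let $\Phi(z)=w^{-1}\sum_{k=T'-1}^Lz^k$. If the claim fails, linear programming duality gives such a $\Psi$ whose coefficients are at $\ell_1$-distance less than $1/4$ from those of $\Phi$.

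Let $z_0=e^{i\omega_0}$ maximize $|\Psi|$ on the circle. Since $\Phi(1)=1$, we have $|\Psi(z_0)|>3/4$ and $|\Phi(z_0)|>1/2$. The latter forces $|\sin(\omega_0/2)|<2/w$. By (10) and (20), $n_1P_r(\omega_0)>L$.

On the other hand, write
$$\Psi(z)=\Big(\frac{z-r}{1-rz}\Big)^{n_1}\Psi_1(z).$$
The polynomial $\Psi_1$ has the same modulus as $\Psi$ on the circle, so it attains its largest modulus on the disk at $z_0$. As in the lemma of Jack (1971), taking the radial derivative gives $\operatorname{Re}\big(z_0\Psi_1'(z_0)/\Psi_1(z_0)\big)\ge0$. Bernstein's inequality $\max|\Psi'|\le L\max|\Psi|$ on the circle then gives
$$n_1P_r(\omega_0)\le\operatorname{Re}\frac{z_0\Psi'(z_0)}{\Psi(z_0)}\le L.$$
This contradiction proves (21).

By (21), the window $T'-1\le k\le L$ carries energy $\sum f_k^2\ge w/16$. The integer $\tau=\lceil T'/s^2\rceil$ is at most $\min\{w,T'\}$. Split the window into at most $2w/\tau$ blocks of at most $\tau$ consecutive indices. One block has energy at least $\tau/32$. Let $k_0$ be its right endpoint, put $m=\lceil s\rceil$, and define
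$$h_{T'-1-x}=f_{k_0-x}\,\chi_{m,\tau}(x)\qquad(x\le T'-1).$$
The polynomial factor of $h$ has degree at most $n_1+2m-3<n'+11s\le n$, so $h$ is admissible. Since $m^2\tau\ge T'$, (19) and (21) give the bump. ∎

**Proof of the lower bound in Theorem 4.** By Lemma 7, it suffices to construct a bump satisfying (17). In Cases 1 and 2, take $m=\lceil n/2\rceil$, so that $2m-2<n$, and $\tau=\max\{1,\tau_0\}$.

*Case 1: $r\ge1$.* Take $T'=T$,
$$\tau_0=\min\Big\{\frac T{m^2},\frac3{m\log r}\Big\},\qquad h_{T-1-x}=\chi_{m,\tau_0}(x)\,r^{-x},$$
with $3/0=\infty$. If $m^2\tau_0<x<T$, then $e^{3x/(m\tau_0)}=r^x$. Also $r^{-x}\ge e^{-3}$ on $[0,\tau_0]$. So (19) gives a $(T,\tau)$-bump. Since $T\log r\ge|n_\star|$,
$$T/\tau\gtrsim\min\{T,\ n^2+nT\log r\}\ge\theta.$$

*Case 2: $r<1$, and $n_\star\le1$ or $n\le125$.* Take $T'=\min\{T,\lfloor\kappa\rfloor\}$, $\tau_0=T'/m^2$ and
$$h_{T'-1-x}=e^{-3}\chi_{m,\tau_0}(x)\,r^{-x}.$$
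This is a $(T',\tau)$-bump because $1\le r^{-x}\le e^3$ for $0\le x\le\kappa$. If $n_\star\le1$, then $T'=T$ and $T/\tau\gtrsim\min\{T,n^2\}\ge\theta$.

Otherwise $n\le125$, and the left side of (17) is at most $1+\log(2n_\star)$. In the subcritical case this is $O(\log(n_\star/n))$, since $n_\star\ge n+1$ and $n$ is bounded. In the other cases both $n_\star$ and $\theta$ are bounded.

*Case 3: $n_\star>1$, $n>125$ and $n\ge n_\star+11n^{1/3}$.* Apply Lemma 8 with $T'=T$ and $s=(n-n_\star)/11$. Then $\tau/T\le s^{-2}+T^{-1}\lesssim1/\theta$.

*Case 4: $n_\star>1$, $n>125$ and $n<n_\star+11n^{1/3}$.* Apply Lemma 8 with $s=n^{1/3}$ and $T'=\lfloor\kappa(n-11n^{1/3})\rfloor\le T$. Here $n'\ge n-12n^{1/3}\ge n/2$, so
$$\log(T/T')+\tau/T'\le\log(n_\star/n)+26n^{-2/3}.$$
In the subcritical case, $n^{-2/3}\le2\log(n_\star/n)$. In the other cases, $\log(n_\star/n)\le n^{-2/3}$ and $\Theta\le121n^{2/3}$. Either way, (17) holds. ∎

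### 4.3 The Exact Constant Below the Threshold

**Corollary 9.** *Let $r\in[1/2,1)$, possibly depending on $T$. If $n\to\infty$ and $n/n_\star\to c\in(0,1)$, then*
$$\Gamma(T,n,r)=(1+o(1))\frac{\log T}{\log(1/c)}.$$

**Proof.** The upper bound is (15). For the lower bound, use the sequence from Case 4. It has $T'/T\to c$, $\tau=o(T)$ and $n\kappa-T'=o(T)$. By (16), $\mathbb Eb_{T-J}\le\log(1/c)+o(1)$. By (13) and (18),
$$\sum_{k\ge0}(k-T')_+h_k^2\le\big(n\kappa-T'+O(\tau)\big)\sum_{k\ge0}h_k^2.$$
So all but a fraction $o(1)$ of the energy lies at $k\le(1+c)T/2$. By (4), $\mathbb Ea_{T-J}\ge(1-o(1))\log T$. ∎

## 5 Examples

We evaluate the gain for the two systems simulated by He et al. (2024), and then illustrate the transition. All statements concern $T\to\infty$.

Their SISO system is a double integrator with $H_k=K_1+0.2(k-1)K_2$ for $k\ge1$, where $K_1,K_2$ now denote the entries of $K$. If $K_2\ne0$, then
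$$\sum_ka_kH_k^2\sim(0.2K_2)^2\frac{T^3\log T}3,\qquad\sum_kb_kH_k^2\sim(0.2K_2)^2\frac{T^3}9.$$
Hence $\gamma\sim3\log T$. By Theorem 4, this is within a constant factor of the largest gain of any second-order system with $\rho(A)\le1$.

Their MIMO system has order four and spectral radius $0.67\sqrt2<1$. By (15), its gain tends to one, as it does for every fixed stable system. So longer horizons increase the benefit of weighting for the first system and remove it for the second. This agrees qualitatively with the opposite trends they report, although their sample sizes are smaller than (5) requires.

Finally, take $r=0.9$, so that $n_\star=T/19$. Theorem 4 and Corollary 9 give:

| Order $n$ | Largest gain |
|---|---|
| fixed | $1+o(1)$ |
| $\lfloor T/20\rfloor$ | $\sim\log T/\log(20/19)$ |
| $\lfloor T/19\rfloor$ | $\asymp T^{2/3}\log T$ |
| $\lfloor T/18\rfloor$ | $\asymp T$ |

## 6 Conclusion

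We have determined how much weighting can reduce the mean-square error of least-squares estimates of Markov parameters, for white Gaussian inputs and sample sizes satisfying (5). The largest gain is known exactly over all systems, and up to absolute constants for every order and every bound $r\ge1/2$ on the spectral radius. For stable systems, it changes sharply at the order $T(1-r)/(1+r)$. We have not determined the exact constants at and above this order. The largest gain among systems that are both SISO and have a stable predictor also remains open: our upper bound applies to them, but our lower bound does not.
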